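# Width Times Memory: Near-Sharp Limits for the Unbounded-Weight Deep Neural Newsvendor with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feature-based newsvendor solved by empirical risk minimization over ReLU networks of width $W$, depth $L$ and unrestricted weights, using $T$ dependent observations. Han, Hu, and Shen state that their independent-data guarantee holds for every process once a discrepancy term is added. We show that this is false, and we identify the missing term. Suppose that the target quantile is $\beta$-Hölder in $p$ features, the discrepancy is zero, and each training feature is independent of the history $\tau$ periods earlier. For $W,L$ above a constant and $WL\le\sqrt T/\log^2T$, the worst-case excess risk is, up to logarithmic factors,
$$\min\Big\{1,\ (WL)^{-2\beta/p}+\frac{WL}{\sqrt T}+\frac{W^2L\,\tau}{T}\Big\}.$$
Thus a network tuned for independent data keeps its rate precisely when $W\tau\lesssim\sqrt T$, again up to logarithms. When orders are truncated to the demand range and $W\tau\gtrsim L\sqrt{T\log T}$, we also obtain a lower bound of order $\min\{1,W^2\tau/T\}$ on a stationary process whose conditional risk never changes. For $p>2\beta$ and $\tau=\sqrt T$, this gives a process on which a wide network has constant excess risk, while a deep network with the same $WL$ keeps the independent-data rate up to logarithms.

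## 1. Introduction

A newsvendor who orders on the basis of features usually learns from one time series, and the features are often computed from earlier demands. Han, Hu, and Shen (2023; hereafter HHS) analyze the deep neural network (DNN) solution of this problem without bounding the network weights. For independent data they obtain the excess risk rate $r_T=T^{-\beta/(2\beta+p)}$, up to logarithms, for any network with the right product of width and depth. Their Theorem 5 extends this to an arbitrary process. The only stated cost is twice a discrepancy $\Delta$ between the decision period and the training periods.

We ask how much dependence this guarantee can tolerate. We first show that it cannot tolerate arbitrary dependence. There is a process with i.i.d. uniform demands and $\Delta=0$ on which every empirical risk minimizer has constant excess risk.

We then determine the cost of dependence, up to logarithms, for networks of width $W$ and depth $L$ above a constant with $WL\le\sqrt T/\log^2T$. If the training features forget the past after $\tau$ periods, the cost is an additive term $W^2L\tau/T$. The usual stochastic error is governed by the pseudo-dimension, which is about $W^2L^2$. The new term is governed by the number of parameters, which is about $W^2L$. Width and depth are therefore no longer interchangeable. Among networks tuned for independent data, those of bounded depth keep the rate $r_T$ up to memory $T^{\beta/(2\beta+p)}$. Those of bounded width keep it up to memory $\sqrt T$, whatever $\beta$ and $p$ are.

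These lower bounds test the network on conditions resampled from the training period, as the framework of HHS permits. One might suspect that stationarity removes the problem. For orders truncated to the demand range, it does not. We construct a stationary, finitely dependent process on which every policy has the same conditional expected cost in all periods and after all histories. Once $W\tau\gtrsim L\sqrt{T\log T}$, the excess risk on this process is at least of order $\min\{1,W^2\tau/T\}$. This matches our upper bound, up to logarithms, at bounded depth.

On the technical side, we show that the number of sign patterns of a network with $S$ parameters on $m$ points is at most $m^Se^{O(SL\log S)}$. It follows that every network nearly agrees with a member of a small, fixed list in all but $O(S\tau)$ periods. For the stationary example, we arrange for noise to reward almost every oscillation that the architecture can produce. The minimizer then has too few oscillations left to order correctly elsewhere.

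## 2. Literature Review

Our work relates to three streams of literature.

The first concerns the data-driven newsvendor. Ban and Rudin (2019) develop feature-based policies, and Chen and Ma (2024) survey the rates without features. Demand laws with a flat expected cost are the standard hard instances there, and we use them too. The closest paper is HHS, whose dependent-data result builds on the discrepancy bounds of Kuznetsov and Mohri (2015). Our theorem and section references are to the arXiv version of HHS.

The second concerns learning from dependent data. Blocking (Yu 1994) replaces $T$ by $T/\tau$, which here would give a stochastic error of $WL\sqrt{\tau/T}$. Brown (2024) treats unbounded-weight networks under $\beta$-mixing and obtains near-minimax rates when mixing is exponentially fast. The mixing time is known to enter additively under further structure, such as hypercontractivity (Ziemann and Tu 2022), low-dimensional data (Maurer 2023), or sup-norm covers with a norm comparison (Brock and Nagler 2026). Our upper bound needs none of these conditions, and we match it from below.

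It is well known that an adaptive interval search defeats uniform convergence for thresholds (Littlestone 1988, Rakhlin et al. 2015, Alon et al. 2021). We borrow that search, and Theorem 1 is a direct application of it. Covers built on an auxiliary sample appear in Haghtalab et al. (2021) and Wu et al. (2023). Our main contributions are the trade-off between width, depth and memory, and the stationary example.

The third concerns network complexity. The pattern count of Bartlett et al. (2019) grows as $m^{O(SL)}$. The exponent $S$ is classical, but the count in Goldberg and Jerrum (1995) carries a prefactor exponential in $S$ times the number of neurons. We combine the layerwise argument of Bartlett et al. with the component counting of Warren (1968) and Karpinski and Macintyre (1997). Our sawtooth networks follow Telgarsky (2016) and Serra et al. (2018). Our approximation lower bound is a standard argument (see Achour et al. 2022), included for completeness.

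## 3. Deep Neural Newsvendor with Dependent Data

### 3.1. Feature-Based Newsvendor Problem

We observe $Z_t=(X_t,D_t)\in[0,1]^p\times[0,1]$ for $t=1,\dots,T$. Ordering $q$ against demand $d$ costs
$$\ell(q,d)=\rho(d-q)^++(1-\rho)(q-d)^+,\qquad \rho\in(0,1).$$
We write $\ell_f(z)=\ell(f(x),d)$, and $Pg$ for the integral of $g$ under $P$.

Let $\mathcal G_t=\sigma(Z_1,\dots,Z_t)$, which is trivial for $t\le0$. Let $P_t$ be the conditional law of $Z_t$ given $\mathcal G_{t-1}$, and let $\mu_t$ be its feature marginal. Set
$$\hat P=\frac1T\sum_{t\le T}\delta_{Z_t},\qquad \bar P=\frac1T\sum_{t\le T}P_t,\qquad\bar\mu=\frac1T\sum_{t\le T}\mu_t .$$
As in HHS, $f_\rho$ is the smallest conditional $\rho$-quantile of demand under $P_{T+1}$. The excess risk is
$$\mathcal E(f)=P_{T+1}\ell_f-P_{T+1}\ell_{f_\rho}.$$

**Assumption 1.** Almost surely, $\mu_{T+1}$ is absolutely continuous and $f_\rho$ belongs to the Hölder class $\mathcal H^\beta([0,1]^p,B_0)$ of HHS, where $B_0\ge1$.

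**Definition 1 (Memory).** For an integer $1\le\tau\le T$, let
$$\varepsilon_\tau=\sum_{t\le T}\mathbb E\,\big\|\mathrm{Law}(X_t\mid\mathcal G_{t-\tau})-\mathrm{Law}(X_t)\big\|_{TV}.$$
The training features have *memory $\tau$* if $\varepsilon_\tau=0$.

Independent data have memory 1. For a mixing process, $\varepsilon_\tau$ is at most $T$ times the absolute regularity coefficient at lag $\tau$.

### 3.2. Newsvendor Solution Using DNNs

Let $\mathcal N(W,L)$ consist of the ReLU networks with $L$ hidden layers of $W$ neurons and arbitrary real parameters. The number of parameters is $S\asymp W^2L$. The policy class $\mathcal F$ is either
$$\mathcal F^{\mathcal B}=\{g\in\mathcal N(W,L):\|g\|_\infty\le\mathcal B\}\qquad\text{or}\qquad \mathcal F^+=\{\min(1,g^+):g\in\mathcal N(W,L)\},$$
where $\mathcal B\ge1$ is fixed. The first is the class of HHS. The second truncates orders to the demand range. All results hold for both, except Theorem 4 and its consequences, which concern $\mathcal F^+$.

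The minimum of $\hat P\ell_f$ need not be attained. We call $\hat f\in\mathcal F$ an *empirical risk minimizer* (ERM) if $\hat P\ell_{\hat f}\le\inf_{\mathcal F}\hat P\ell_f+1/T$. The discrepancy is
$$\Delta=\sup_{f\in\mathcal F}\big|P_{T+1}\ell_f-\bar P\ell_f\big| .$$
HHS omit the absolute value. Their quantity vanishes whenever ours does.

Positive constants $c,C,C_0$ depend only on $p,\beta,B_0,\mathcal B$ and $\rho$. We impose the following condition throughout, with $C_0$ large enough.

**Assumption 2.** $W,L\ge C_0$ and $WL\le\sqrt T/\log^2T$.

For large $T$, this covers the architectures of HHS whose width and depth exceed $C_0$. We write $H=SL\log T$ and $H_\delta=H+\log(1/\delta)$.

## 4. Theoretical Guarantees and Their Limits

### 4.1. A Counterexample with Zero Discrepancy

**Theorem 1 (Failure under Arbitrary Dependence).** There is a single process with i.i.d. uniform demands that has the following property. At every horizon $T=2^k$, Assumption 1 holds with $f_\rho\equiv\rho$, and $\Delta=0$. For any sequence of architectures satisfying Assumption 2, with probability tending to one along these horizons, every ERM has $\mathcal E(\hat f)\ge c$.

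This contradicts Theorem 5 of HHS. Their proof bounds a sequential covering number by an ordinary covering number on $T$ points. A sequential cover must handle a tree with $2^T-1$ nodes, and with unbounded weights the two numbers are not comparable.

### 4.2. High-Probability Bound for Excess Risk

We first count patterns in a way that separates the number of points from the depth.

**Proposition 1.** For any $(x_i,y_i)_{i\le m}$, the number of vectors $(\mathbf 1\{g(x_i)>y_i\})_{i\le m}$ with $g\in\mathcal N(W,L)$ is at most
$$\Pi(m)=(2m+1)^S(10S^3)^{S(L+1)}.$$

We will apply this with $\log m$ of order $L\log T$. For such $m$, the bound $m^{O(SL)}$ would lose a factor $L$.

**Proposition 2 (Stochastic Error Bound).** Let $\psi(q,z)$ be a fixed measurable function that is bounded and Lipschitz in $q\in[-\mathcal B,\mathcal B]$, uniformly in $z$. Put $\psi_f(z)=\psi(f(x),z)$, and fix $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-2\delta-4\varepsilon_\tau$, every $f\in\mathcal F$ satisfies
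$$|(\hat P-\bar P)\psi_f|\le\lambda\,\bar P\psi_f^2+C\Big(\frac{H_\delta}{\lambda T}+\frac{S\tau}{T}\Big).$$
Here $C$ also depends on the bound and Lipschitz constant of $\psi$.

**Theorem 2 (Excess Risk Bound for Dependent Data).** Under Assumptions 1 and 2, for every $\tau\le T$ and $\delta\in(0,1)$, with probability at least $1-2\delta-4\varepsilon_\tau$, every ERM satisfies
$$\mathcal E(\hat f)\le C\left[\Big(\frac{WL}{\log^2T}\Big)^{-2\beta/p}+\sqrt{\frac{W^2L^2\log T+\log(1/\delta)}{T}}+\frac{W^2L\,\tau}{T}\right]+2\Delta .$$

The bound does not require stationarity, and $\tau$ does not enter the square root.

### 4.3. A Matching Lower Bound

**Theorem 3 (Lower Bound for Excess Risk).** Under Assumption 2, for every $\tau\le T$ there is a process that satisfies Assumption 1, has training features of memory $\tau$, and has $P_{T+1}=\bar P$. With probability at least $0.9$, every ERM on this process satisfies
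$$\mathcal E(\hat f)\ge c\,\min\Big\{1,\ (W^2L^2\log T)^{-\beta/p}+\frac{WL}{\sqrt T\log T}+\frac{W^2L\,\tau}{T}\Big\}.$$
If $\tau\ge CL\log T$, the bound $c\min\{1,W^2L\tau/T\}$ is obtained with i.i.d. uniform demands.

Since $P_{T+1}=\bar P$ gives $\Delta=0$, Theorems 2 and 3 match up to logarithms. The memory term matches up to a constant. Each parameter can fit the noise in $\tau$ consecutive periods, and essentially no more.

### 4.4. Stationarity Does Not Restore the Guarantee

In Theorem 3, the decision period is tied to the training periods only through $\Delta$. The next example treats all periods alike.

**Theorem 4 (Lower Bound for Stationary Data).** Let $\mathcal F=\mathcal F^+$, let Assumption 2 hold, and let $CL\sqrt{T\log T}/W\le\tau\le T$. There is a strictly stationary process, depending on $(T,W,L,\tau)$, with the following properties.

1. The variables $(Z_s)_{s\le t-\tau}$ and $(Z_s)_{s\ge t}$ are independent for every $t$.
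2. The law of demand given the feature and the past is a fixed function of the feature. Assumption 1 holds with $f_\rho\equiv0$.
3. For each measurable $f$ with values in $[0,1]$, $P_t\ell_f$ is a constant that depends on neither $t$ nor the history. In particular, $\Delta=0$ at every horizon.
4. With probability at least $0.9$, every ERM satisfies $\mathcal E(\hat f)\ge c\min\{1,W^2\tau/T\}$.

This is a statement about ordinary out-of-sample cost. It holds for every ERM, so no tie-breaking rule can repair it.

## 5. Extensions and Further Discussions

### 5.1. Fast Rates

When the expected cost is strongly convex, memory matters much earlier.

**Proposition 3.** Let Assumptions 1 and 2 hold, and let $P_{T+1}=\bar P$. Suppose that the demand density given the feature and the past is a fixed function of the feature, with values in $[\kappa,1/\kappa]$ on $[0,1]$. With probability at least $1-2\delta-4\varepsilon_\tau$, every ERM satisfies
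$$\mathcal E(\hat f)\le C_\kappa\left[\Big(\frac{WL}{\log^2T}\Big)^{-4\beta/p}+\frac{W^2L\,(L\log T+\tau)+\log(1/\delta)}{T}\right].$$

The uniform-demand process of Theorem 3 meets these conditions, so the memory term is again necessary. With $WL$ tuned for independent data, the rate $r_T^2$ therefore survives precisely when $\tau\lesssim L$, up to logarithms.

### 5.2. Scope of the Lower Bounds

The lower bounds concern empirical minimization with unrestricted weights. They do not apply to all policies, and they say nothing about the point that gradient descent reaches. Our examples use slopes exponential in the length of a search, and very large slopes are essential. With polynomially bounded weights, the sup-norm entropy at scale $1/T$ is $O(H)$ (Ou and Bölcskei 2024). Azuma's inequality then controls the stochastic error for every process.

Theorem 4 uses the truncation to $[0,1]$, because negative orders would give its process a positive discrepancy. For stationary processes, a factor $L$ remains between Theorems 2 and 4. We do not close this gap when the depth grows polynomially.

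## 6. Implementation Guidance: Depth vs. Width

Let $\mathcal E^*(W,L,\tau)$ be the worst-case $0.9$-quantile of the largest excess risk of an ERM. The worst case is over processes with Assumption 1, memory $\tau$ and $\Delta=0$. Write $\approx$ for equality up to constants and powers of $\log T$. Call an architecture *balanced* if $WL\approx T^{p/(2p+4\beta)}$, which is the choice of HHS.

**Corollary 1.** Among architectures satisfying Assumption 2:

1. Every balanced architecture has $\mathcal E^*\approx\min\{1,\ r_T(1+W\tau/\sqrt T)\}$.
2. The best architecture has $\mathcal E^*\approx(T^{-1/2}+\tau/T)^{2\beta/(2\beta+p)}$, and bounded width attains this.
3. The best architecture of bounded depth has $\mathcal E^*\approx r_T+(\tau/T)^{\beta/(\beta+p)}$.

These statements follow by substituting into, and minimizing, the common rate of Theorems 2 and 3. For a fixed product $WL$, the memory term is smallest when $W$ is smallest. For balanced designs we obtain the following thresholds, up to logarithms.

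| Design | Keeps the rate $r_T$ up to memory | Worst-case excess risk stops vanishing at memory |
|---|---|---|
| Bounded depth | $T^{\beta/(2\beta+p)}$ | $T^{2\beta/(2\beta+p)}$ |
| Bounded width | $T^{1/2}$ | $T^{1/2+\beta/(2\beta+p)}$ |

For example, let $p>2\beta$ and $\tau=\lceil\sqrt T\rceil$, and use $\mathcal F^+$. A balanced network of bounded depth has constant excess risk on the stationary process of Theorem 4. On that same process, Theorem 2 gives a balanced network of bounded width the rate $r_T$, up to logarithms. HHS favor depth because it saves parameters and performs well in their experiments. With dependent data, the saving also has a statistical benefit.

## 7. Conclusion

A small discrepancy does not by itself protect an unbounded-weight deep neural newsvendor. In the range of architectures we study, the missing term is the number of parameters times the memory, divided by the sample size. The independent-data guarantee extends to $W\tau\lesssim\sqrt T$ and, up to logarithms, no further. The sharp dependence on depth for stationary processes remains open.

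# Online Appendix

## EC.1. Auxiliary Results

We use four published results.

**(A1)** (Basu et al. 2005.) Consider $s\ge1$ polynomials of degree at most $d\ge1$ in $S$ real variables. The sets on which they have prescribed signs in $\{-,0,+\}$ have, in total, at most $d(2d-1)^{S-1}\sum_{j\le S}\binom sj4^j\le(10sd)^S$ connected components.

**(A2)** (Daubechies et al. 2022.) Let $W\ge8$ and $L\ge2$. A network of width $W$ and depth $L$ represents every continuous piecewise linear function on $[0,1]$ with at most $(W-2)\lfloor(W-2)/6\rfloor\lfloor L/2\rfloor$ breakpoints.

**(A3)** (Lu et al. 2021.) For all $N,M\ge1$, every binary labeling of $\{0,\dots,N^2M^2-1\}$ is interpolated by a ReLU network of width $O(N)$ and depth $O(M)$, with absolute constants.

**(A4)** (Jiao et al. 2023, Theorem 3.3.) For all $N,M\ge1$, each function in $\mathcal H^\beta([0,1]^p,B_0)$ is approximated within $C(NM)^{-2\beta/p}$, outside a set of arbitrarily small Lebesgue measure, by a network of width at most $CN\log(8N)$ and depth at most $CM\log(8M)$.

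On a compact domain, smaller networks embed in larger ones. Truncation to $[0,1]$ costs one layer. Univariate networks are applied to the first feature. Events that quantify over networks are projections of Borel sets, so we work on a complete probability space. Assumption 2 makes $T$ large and gives $S\le H\le CT/\log^3T$.

## EC.2. Proofs of the Upper Bounds in Section 4

**Proof of Proposition 1.** Choose one parameter vector for each pattern, and set $F_i(\theta)=g_\theta(x_i)-y_i$. Increase each $y_i$ slightly, so that the chosen patterns are unchanged and no $F_i$ vanishes at a chosen vector. A locally Lipschitz image of $\mathbb R^S$ in $\mathbb R^{S+1}$ is null. We can therefore also arrange that at most $S$ of the $F_i$ vanish at any $\theta$.

Let $s\in\{\pm1\}^m$ be one of the resulting sign vectors, and put $C_s=\{\theta:s_iF_i(\theta)\ge0\text{ for all }i\}$. Choose a point of $C_s$ at which the set $I$ of vanishing indices is largest. Let $V_I=\{\theta:F_i(\theta)=0\text{ for }i\in I\}$.

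The set $C_s\cap V_I$ is closed in $V_I$. By maximality it equals $\{\theta\in V_I:s_jF_j(\theta)>0\text{ for }j\notin I\}$, so it is also open in $V_I$. It therefore contains a connected component of $V_I$. That component, together with $I$ and $s|_I$, determines $s$. There are at most $(2m+1)^S$ pairs $(I,s|_I)$.

It remains to count the components of $V_I$. Partition $\mathbb R^S$, layer by layer, by the signs of the preactivations at the inputs $(x_i)_{i\in I}$. On each current cell, the next layer contributes at most $S^2$ polynomials of degree at most $S$. By (A1), there are at most $(10S^3)^{SL}$ final cells.

The intersection of a final cell with $V_I$ is a sign condition on at most $S(WL+1)\le S^2$ polynomials of degree at most $L+1\le S$. By (A1), it has at most $(10S^3)^S$ components. Multiplying the three counts proves the claim. ∎

Write $[f]=\lceil Tf\rceil/T$. The value $[f](x)$ is determined by $O(T)$ threshold comparisons of the underlying network. Proposition 1 shows that the functions $[f]$, $f\in\mathcal F$, have at most $\Gamma(m)=e^{C_1H}m^S$ restrictions to any $m$ points, for a constant $C_1$.

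**Lemma EC.1.** There is a deterministic set $\mathcal C\subset\mathcal F$ with $\log|\mathcal C|\le CH_\delta$ for which the following holds with probability at least $1-\delta-4\varepsilon_\tau$. For every $f\in\mathcal F$, there is $f'\in\mathcal C$ such that $A=\{x:[f](x)\ne[f'](x)\}$ satisfies
$$\sum_{t\le T}\mathbf 1_A(X_t)\le3S\tau\qquad\text{and}\qquad\sum_{t\le T}\mu_t(A)\le6S\tau .$$

**Proof.** Let $\pi_t$ be the law of $X_t$, and put $N=\lceil(4T^{2S+1}e^{2C_1H}/\delta)^{1/S}\rceil$. Let $\mathcal Y$ consist of $N-1$ independent draws from each $\pi_t$, independent of the data. Let $\mathcal C$ contain one function for each restriction of $[f]$ to $\mathcal Y$. Then $\log|\mathcal C|\le\log\Gamma(NT)\le CH_\delta$. Let $\mathcal A$ be the family of all sets $\{[f]\ne[f']\}$ that avoid $\mathcal Y$.

Fix a residue class $J$ modulo $\tau$. Let $(Y_t)_{t\in J}$ be independent with laws $\pi_t$, and independent of $\mathcal Y$. Generate these variables by making $N$ draws for each $t\in J$ and then selecting $Y_t$ uniformly among them. The remaining draws go to $\mathcal Y$.

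Given all draws, the disagreement sets have at most $\Gamma(NT)^2$ traces on them. A trace with at least $3S$ members avoids $\mathcal Y$ only if $3S$ specified draws are all selected. This has probability at most $N^{-3S}$. Hence
$$\mathbb P\Big(\exists A\in\mathcal A:\sum_{t\in J}\mathbf 1_A(Y_t)\ge3S\Big)\le\Gamma(NT)^2N^{-3S}\le\frac\delta{4T}.$$

By the chain inequality for total variation, the law of $(X_t)_{t\in J}$ differs from the product law by at most the sum of the terms of $\varepsilon_\tau$ with $t\in J$. Summing over residue classes gives
$$\mathbb P\Big(\exists A\in\mathcal A:\sum_t\mathbf 1_A(X_t)>3S\tau\Big)\le\frac\delta4+\varepsilon_\tau.\tag{EC.1}$$

Next draw $X_t'$ from $\mu_t$, using fresh randomness for each $t$. Given $\mathcal G_{t-\tau}$ and $(X_s')_{s\le t-\tau}$, the law of $X_t'$ is $\mathbb E[\mu_t\mid\mathcal G_{t-\tau}]=\mathrm{Law}(X_t\mid\mathcal G_{t-\tau})$. So (EC.1) also holds for $(X_t')$.

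Suppose that, given the data and $\mathcal Y$, some $A\in\mathcal A$ has $\sum_t\mu_t(A)>6S\tau$. The count $\sum_t\mathbf 1_A(X_t')$ has variance at most its mean. By Chebyshev's inequality, it exceeds $3S\tau$ with conditional probability at least $1/3$. Thus such an $A$ exists with probability at most $3(\delta/4+\varepsilon_\tau)$.

The total failure probability is at most $\delta+4\varepsilon_\tau$. By Fubini's theorem, we can fix a realization of $\mathcal Y$ that preserves this bound. ∎

**Proof of Proposition 2.** Let $|\psi|\le C_\psi$ with $C_\psi\ge1$, and put $\lambda'=\lambda/(2C_\psi)$. For $f'\in\mathcal C$, define $\xi_t=\psi_{f'}(Z_t)-P_t\psi_{f'}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes
$$\exp\Big(\pm\lambda'\sum_{s\le t}\xi_s-\lambda'^2\sum_{s\le t}P_s\psi_{f'}^2\Big)$$
are supermartingales. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
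$$|(\hat P-\bar P)\psi_{f'}|\le\lambda'\bar P\psi_{f'}^2+\frac{\log(2|\mathcal C|/\delta)}{\lambda'T}\qquad\text{for all }f'\in\mathcal C .$$
On the event of Lemma EC.1, each $f$ has an $f'\in\mathcal C$ with $(\hat P+\bar P)|\psi_f-\psi_{f'}|\le CS\tau/T$. Together with $|\psi_f^2-\psi_{f'}^2|\le2C_\psi|\psi_f-\psi_{f'}|$, this transfers the inequality to $f$. ∎

We will often use the case of independent, not necessarily identically distributed, observations. With probability at least $1-2/T$, it gives
$$|(\hat P-\bar P)\psi_f|\le\lambda\bar P\psi_f^2+\frac{CH}{\lambda T}\qquad\text{for all }f\in\mathcal F.\tag{EC.2}$$

**Proof of Theorem 2.** Put $\alpha=(WL/\log^2T)^{-2\beta/p}$. Apply (A4) to each realization of $f_\rho$ and truncate to $[0,1]$. Absolute continuity of $\mu_{T+1}$ gives
$$\inf_{f\in\mathcal F}\mu_{T+1}(f-f_\rho)^2\le C\alpha^2.\tag{EC.3}$$
The loss is Lipschitz, so $\inf_{\mathcal F}\mathcal E\le C\alpha$. Every ERM satisfies
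$$\mathcal E(\hat f)\le\inf_{\mathcal F}\mathcal E+2\sup_{\mathcal F}|(\hat P-\bar P)\ell_f|+2\Delta+1/T.$$
Apply Proposition 2 with $\lambda=\sqrt{H_\delta/T}$. If this exceeds one, the theorem is trivial. ∎

## EC.3. Proofs of the Lower Bounds in Section 4

In all constructions, features other than the first are independent and uniform. We use the following *search step*. Given a current interval, draw a point uniformly from its middle third and observe a bit. Keep the left third if the bit is 1, and the right third if it is 0.

After any number of steps, the middle thirds used with bit 1 lie to the right of the final interval. Those used with bit 0 lie to its left. All these intervals are determined by the initial interval and the bits.

### EC.3.1. Theorems 3 and 1

**Proof of Theorem 3.** We treat the three terms separately and take the process that corresponds to the largest.

*Memory term.* If $\tau<CL\log T$, Assumption 2 shows that this term is at most a constant times $WL/(\sqrt T\log T)$. So assume $\tau\ge CL\log T$.

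Let $K=\min\{\lfloor c_1W^2L\rfloor,\lfloor T/\tau\rfloor\}$, where $c_1$ is small enough that (A2) allows $4K$ breakpoints. Put $\omega=K\tau/T$. Then $\omega\asymp\min\{1,W^2L\tau/T\}$, and $\omega$ exceeds any desired constant multiple of $H/T$ when $C$ and $C_0$ are large.

Let the demands be i.i.d. uniform. Put $a=(1-\rho)/2$ and $\xi_t=\mathbf 1\{D_t>\rho+a\}$. Fix disjoint closed intervals $I_1,\dots,I_K\subset(0,1/2)$, and split the first $K\tau$ periods into $K$ consecutive blocks.

In block $j$, generate the first feature by search steps that start from $I_j$ and use the bits $\xi_t$. In the remaining training periods, draw it uniformly from $[1/2,1]$. Finally, draw $Z_{T+1}$ from $\bar P$. The training features have memory $\tau$, Assumption 1 holds with $f_\rho\equiv\rho$, and
$$\mathcal E(f)\ge c\,\bar\mu(f-\rho)^2.\tag{EC.4}$$

Let $\psi_f(z)=\ell(f(x),d)-\ell(\rho,d)$. Define $f^\circ$ to rise from $\rho$ to $\rho+a$ across the final interval of each block, and to return to $\rho$ just after $I_j$. By (A2), $f^\circ\in\mathcal F$. A Chernoff bound gives, with probability at least $0.99$,
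$$\hat P\psi_{f^\circ}=-\frac{\rho a}{T}\sum_{t\le K\tau}\xi_t\le-\frac{\rho a^2\omega}{2}.$$

The periods after $K\tau$ are i.i.d., and in them the mean of $\psi_f$ dominates a constant multiple of its second moment. Apply (EC.2) to these periods, with a small constant $\lambda$ and the earlier periods replaced by dummy observations on which $\psi$ is set to zero. This gives $T^{-1}\sum_{t>K\tau}\psi_f(Z_t)\ge-CH/T$ for all $f$.

Since $|\psi_f|\le|f-\rho|$, every ERM must satisfy
$$\frac1T\sum_{t\le K\tau}|\hat f(X_t)-\rho|\ge\frac{\rho a^2\omega}4 .$$
By the Cauchy–Schwarz inequality, $\hat P(\hat f-\rho)^2\ge c\omega$.

Given all demands, the features are independent with laws $\mu_t$. Apply (EC.2) conditionally, with $\psi=(q-\rho)^2$ and $\lambda=1$. This yields
$$\hat P(f-\rho)^2\le C\bar\mu(f-\rho)^2+CH/T\qquad\text{for all }f.\tag{EC.5}$$
Now (EC.4) gives $\mathcal E(\hat f)\ge c\omega$.

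*Stochastic term.* By (A3) and continuity, there are $m\asymp W^2L^2$ disjoint intervals $I_j\subset[0,1]$ with the following property. Every binary labeling is realized on them, within $1/T$, by a $[0,1]$-valued member of $\mathcal F$.

Take i.i.d. data. The first feature is uniform in a uniformly chosen $I_j$. Independently, $D\in\{0,1\}$ has $\mathbb P(D=0)=\rho+\epsilon$, where $\epsilon=c_2\sqrt{m/T}$. Then $f_\rho\equiv0$ and $\mathcal E(f)\ge\epsilon\,\bar\mu|f|$.

Put $\psi_f(z)=\ell(f(x),d)-\ell(0,d)$, and let $Y_j$ be the sum of $D_t-1+\rho$ over the periods whose first feature lies in $I_j$. The labeling $\mathbf 1\{Y_j>0\}$ shows that
$$\inf_f\hat P\psi_f\le-\frac1T\sum_jY_j^++\frac1T .$$

Each $Y_j$ has mean $-\epsilon T/m$, variance of order $T/m$, and fourth central moment $O((T/m)^2)$. Hölder's inequality gives $\mathbb EY_j^+\ge c\sqrt{T/m}$ when $c_2$ is small. Changing one observation changes $\sum_jY_j^+$ by at most 2, and $m$ is large. By the bounded differences inequality, with probability at least $0.99$, every ERM has $\hat P\psi_{\hat f}\le-c_3\sqrt{m/T}$.

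Apply (EC.2) with $\lambda=2CH/(c_3\sqrt{mT})\asymp\sqrt{m/T}\log T$, which is at most 1. Since $\bar P\psi_{\hat f}\ge0$, we obtain $\bar P\psi_{\hat f}^2\ge c/\log T$. Finally, $\psi_f^2\le\mathcal B|f|$ gives $\mathcal E(\hat f)\ge c\epsilon/\log T$.

*Approximation term.* Choose $m=k^p\asymp H$ large enough that $\Pi(m)\le e^{m/8}/2$. Let $\varphi\ge0$ be a nonzero smooth function supported inside the unit cube. For $\sigma\in\{\pm1\}^m$, define
$$f_\sigma(x)=\tfrac12+c_4k^{-\beta}\sum_{j\in\{0,\dots,k-1\}^p}\sigma_j\varphi(kx-j).$$
For small $c_4$, these functions are $[0,1]$-valued and lie in the Hölder class.

Draw $\sigma$ uniformly, and fix $v\in[0,1]^p$. By Hoeffding's inequality and Proposition 1, the following holds with probability at least $1/2$. For every $f\in\mathcal F$, the indicator of $f((j+v)/k)>1/2$ differs from the indicator of $\sigma_j=1$ for at least $m/4$ indices $j$. At each such index, the error is at least $c_4k^{-\beta}\varphi(v)$.

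Integrating over $v$ gives $\mathbb E_\sigma\inf_f\|f-f_\sigma\|_{L^1}\ge ck^{-\beta}$. Fix a $\sigma$ that attains this bound, and take i.i.d. data with $X$ uniform and $D=f_\sigma(X)$. Every $f\in\mathcal F$ then has $\mathcal E(f)\ge cH^{-\beta/p}$. ∎

**Proof of Theorem 1.** Use the uniform demands, bits $\xi_t$ and function $\psi$ from the memory-term construction. In each period $2^k+1$, draw the feature from $2^{-k}\sum_{t\le2^k}\mu_t$. In all other periods, continue a single search that starts from $[0,1]$. Then $P_{T+1}=\bar P$ whenever $T=2^k$.

At such a horizon, let $f^\circ$ rise from $\rho$ to $\rho+a$ across the current interval. At most $k$ training periods are not search periods. So $\hat P\psi_{f^\circ}\le-\rho a^2/2$ with probability tending to one, and every ERM then has $\hat P(\hat f-\rho)^2\ge c$.

Each $\mu_t$ is absolutely continuous and depends only on earlier demands. Thus (EC.4) and (EC.5) apply. Since $H/T\to0$, the result follows. ∎

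### EC.3.2. Theorem 4

**Proof of Theorem 4.** We proceed in five steps.

*Step 1: A network with nearly the maximal number of oscillations.* A univariate network in $\mathcal N(W,L)$ has at most $(W+1)^L$ affine pieces, since each neuron adds at most one breakpoint to each piece of the preceding layers. Between two consecutive components of a set $\{g>y\}$, the function must fall and then rise. Such a set therefore has at most $(W+1)^L/2+1$ components.

A *zigzag with $n$ branches* is a continuous function that maps each of $n$ consecutive intervals, partitioning $[0,1]$, affinely onto $[0,1]$. One layer realizes a zigzag with $W+1$ branches. To see this, put $t_i=i-1/2$ and consider
$$2x-3(x-t_1)^++2\sum_{i=2}^W(-1)^i(x-t_i)^+\qquad\text{on }[0,W+1/2].$$
The identity $2x-2(x-t_3)^+=2t_3-2(t_3-x)^+$ shows that $W$ neurons suffice. Rescale the domain, and let $s$ be the $(L-2)$-fold composition.

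Put $k=\lfloor(W-2)/106\rfloor$, $K=k^2$ and $w=100k$. Let $v$ be the zigzag with $w^2$ equal branches and $v(0)=v(1)=0$. It uses two layers of width $w$. The zigzag $G=v\circ s$ vanishes at both endpoints and has
$$n=w^2(W+1)^{L-2}\ge0.81\,(W+1)^L$$
branches. Divide them into $K$ groups of $n/K$ branches, where group $j$ lies in $s^{-1}([(j-1)/K,j/K])$.

Call $\{1/4<G<1/2\}$ the *volatile zone*. Call the $n/2$ components of $\{G>3/4\}$ the *peaks*.

Fix any levels $y_1,\dots,y_K\in[1/4,1/2]$. There is a continuous piecewise linear $u$, with at most $2K$ breakpoints, that equals $y_j$ on $[(j-1)/K,j/K]\cap\{v>1/4\}$. This is because $v$ vanishes at each $j/K$. By (A2), $u$ needs two layers of width $6k+2$. Since $w+6k+2\le W$,
$$\min\big\{1,\ \Lambda\,((v-u)\circ s)^+\big\}\in\mathcal F^+\qquad\text{for every }\Lambda>0.\tag{EC.6}$$
On the volatile part of group $j$, this function is a ramp in $G$ that starts at level $y_j$ and can be arbitrarily steep.

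*Step 2: The process.* Put
$$\tau_0=\min\Big\{\tau,\Big\lfloor\frac{T}{3\cdot10^5K}\Big\rfloor\Big\},\qquad\eta=\frac{\rho(1-\rho)K\tau_0}{100\,T}.$$
Then $K\tau_0\asymp\min\{T,W^2\tau\}$. By hypothesis, this exceeds any desired constant multiple of $\sqrt{HT}$. Divide $(1/4,1/2)$ into $T^3$ equal open *cells*.

In each period $t\in\mathbb Z$, an *episode* starts independently with probability $30K/T$. It receives an independent uniform group and cell, and the cell is its initial search interval. It lasts $\tau_0$ periods, including its first, unless a new episode starts sooner. Periods that belong to no episode are *idle*.

Independently, each period is *closed* with probability $\eta$ and is otherwise *open*.

- In a closed period, $D_t=0$. The first feature is uniform in a uniformly chosen peak. Let $\nu$ denote the resulting law of the feature vector.
- In an open period, $D_t$ is an independent Bernoulli variable with mean $1-\rho$.
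- In an open period of an episode, choose a branch uniformly from its group. Generate a level by a search step with bit $D_t$. The first feature is the point of that branch at which $G$ equals this level.
- In an open idle period, choose the branch uniformly among all $n$ branches, and choose the level uniformly in $(1/4,1/2)$.

Each $Z_t$ is a fixed function of i.i.d. innovations from periods $t-\tau_0+1,\dots,t$. This gives stationarity and property 1. The conditional feature laws are absolutely continuous, and the feature reveals whether the period is open. Property 2 follows.

For $q\in[0,1]$ and $d\in\{0,1\}$,
$$\ell(q,d)=\rho d-q(d-1+\rho).\tag{EC.7}$$
All such orders therefore have the same expected cost in an open period. Hence
$$P_t\ell_f=(1-\eta)\rho(1-\rho)+\eta(1-\rho)\nu(f),\qquad\mathcal E(f)=\eta(1-\rho)\nu(f).$$
This proves property 3. It remains to show that $\nu(\hat f)\ge c$.

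*Step 3: A good event.* Define $\zeta_t=(D_t-1+\rho)\mathbf 1\{t\text{ open}\}$. These variables are i.i.d., centered, and independent of the episodes. Put $\gamma=\mathbb E\zeta_t^+=\rho(1-\rho)(1-\eta)$ and $U=\gamma K\tau_0$. With all sums restricted to periods $1,\dots,T$, define
$$M_e=\Big|\sum_{t\in e}\zeta_t\Big|+\Big|\sum_{t\in e}(\zeta_t^+-\gamma)\Big|\quad\text{for each episode }e,\qquad M=\sum_eM_e+\Big|\sum_{t\text{ idle}}\zeta_t\Big|.$$

Condition on the episodes with their groups and cells, the open periods, and the demands. The features are then independent, with laws that we denote by $\mu_t^*$. Put $\Phi(f)=\sum_{t\le T}\zeta_t\mu_t^*(f)$. With probability at least $0.9$, all of the following hold.

(a) At least $0.9K$ groups have an episode of full length $\tau_0$ within $[1,T]$. Indeed, a given group has a start in $[1,T/2]$ with probability at least $1-e^{-10}$. The first such episode is interrupted with probability at most $30K\tau_0/T\le10^{-4}$. Markov's inequality bounds the failure probability of (a) by $0.01$.

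(b) The episodes that meet $[1,T]$ have distinct cells. This fails with probability $O(1/T)$.

(c) $M\le C\sqrt{KT}$. The expected number of episodes that meet $[1,T]$ is at most $30K+1$. So $\mathbb EM=O(\sqrt{KT})$ by the Cauchy–Schwarz inequality, and Markov's inequality applies.

(d) At most $2\eta T\le0.04U$ training periods are closed. This follows from a Chernoff bound.

(e) $\sup_f|\sum_t\zeta_tf(X_t)-\Phi(f)|\le C\sqrt{HT}$. This is (EC.2), applied conditionally with $\lambda=\sqrt{H/T}$. Note that $\zeta_t$ is a function of $Z_t$.

Since $K\le H$, we can choose the constants so that $M+2C\sqrt{HT}+1\le0.01U$, with $C$ as in (e).

*Step 4: Every ERM has a large value of $\Phi$.* Select one full episode from each group that has one. Place $y_j$ at the midpoint of its final interval, and set $y_j=1/2$ for the other groups. Let $f^\circ$ be the policy (EC.6), with $\Lambda$ so large that each selected ramp lies inside the corresponding final interval.

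In the open periods of a selected episode, $f^\circ=D_t$ on the support of $\mu_t^*$. That episode contributes at least $\gamma\tau_0-M_e$ to $\Phi(f^\circ)$. By (b), $f^\circ$ is constant on the features of the open periods of any other episode, which therefore contributes at least $-M_e$. All open idle periods have the same $\mu_t^*$, so they contribute at least $-|\sum_{t\text{ idle}}\zeta_t|$. Thus $\Phi(f^\circ)\ge0.9U-M$.

By (EC.7), up to a term that does not depend on $f$,
$$T\hat P\ell_f=-\sum_t\zeta_tf(X_t)+(1-\rho)\sum_{t\text{ closed}}f(X_t).$$
Using (d) and (e), every ERM satisfies
$$\Phi(\hat f)\ge0.85\,U.\tag{EC.8}$$

*Step 5: A large value of $\Phi$ forces large orders on the peaks.* Fix $f\in\mathcal F^+$, a level $y\in(0,1)$, and the features other than the first. Let $A$ be the set of first features at which $f>y$.

Call an endpoint of a component of $A$ *good* if it lies in the volatile zone and is either a left endpoint on an increasing branch of $G$ or a right endpoint on a decreasing branch. A component with two good endpoints contains a whole peak. Write $\nu_1$ for the first marginal of $\nu$. By Step 1, the number $N_A$ of good endpoints satisfies
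$$N_A\le\frac{(W+1)^L}2+1+\frac n2\,\nu_1(A).\tag{EC.9}$$

Take an episode $e$ and a branch $i$ in its group. Let $Q_{e,i}$ be the open interval of that branch on which $G$ lies in the episode's cell. By (b), these intervals are pairwise disjoint. For an open period $t\in e$, let $m_t$ be the conditional probability that the first feature lies in $A$ when branch $i$ is chosen. Summing over the open periods of $e$, we always have
$$\sum_t\zeta_tm_t\le\sum_t\zeta_t^+\le\gamma\tau_0+M_e .$$

Suppose that $Q_{e,i}$ contains no good endpoint. Then $\mathbf 1_A$ is a nonincreasing function of $G$ on $Q_{e,i}$. The levels used with $D_t=1$ lie above those used with $D_t=0$. So some $m\in[0,1]$ satisfies $\zeta_t(m_t-m)\le0$ for all these periods, and
$$\sum_t\zeta_tm_t\le m\sum_t\zeta_t\le M_e .$$

Average over the $n/K$ branches of each episode, sum over episodes, and add the idle periods. The contribution of $A$ is at most $UN_A/n+M$. Now integrate over $y$ and the other features, using $f=\int_0^1\mathbf 1\{f>y\}\,dy$. By (EC.9),
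$$\Phi(f)\le U\Big(\frac{(W+1)^L+2}{2n}+\frac{\nu(f)}2\Big)+M\le U\Big(0.64+\frac{\nu(f)}2\Big).$$
Comparison with (EC.8) gives $\nu(\hat f)\ge0.4$. Therefore
$$\mathcal E(\hat f)\ge0.4(1-\rho)\eta\ge c\min\{1,W^2\tau/T\}.\qquad∎$$

## EC.4. Proof in Section 5

**Proof of Proposition 3.** Here $f_\rho$ is deterministic, so Proposition 2 applies to $\psi_f=\ell_f-\ell_{f_\rho}$. Let $F(\cdot\mid x)$ be the conditional distribution function of demand. The conditional excess cost of ordering $q$ is $\int_{f_\rho(x)}^q(F(y\mid x)-\rho)\,dy$. The density bounds give
$$\mathcal E(f)=\bar P\psi_f\asymp\bar\mu(f-f_\rho)^2\ge\bar P\psi_f^2,$$
with constants that also depend on $\kappa$.

Choose a small constant $\lambda$ in Proposition 2. On its event,
$$|(\hat P-\bar P)\psi_f|\le\tfrac12\mathcal E(f)+C_\kappa(H_\delta+S\tau)/T\qquad\text{for all }f.$$
Every ERM then satisfies $\mathcal E(\hat f)\le3\inf_{\mathcal F}\mathcal E+C_\kappa(H_\delta+S\tau)/T$. By (EC.3), the infimum is at most $C_\kappa\alpha^2$. ∎
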